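# Exponential Lower Bounds for the DIRECT Algorithm in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the cost of the DIRECT algorithm grows with the dimension $d$. On a convex quadratic with diagonal Hessian, DIRECT with balance parameter zero finds $L$ ternary digits of almost every minimizer with $O(d^3L^2)$ evaluations. Among quadratics of bounded condition number this is the only good case: for every other Hessian, two digits cost $2^{\Omega(d)}$ evaluations on a set of minimizers of positive measure. If the Hessian also has boundedly many nonzero entries per row, a random minimizer costs $2^{\Omega(d)}$ evaluations with high probability once $L$ is large compared to the reciprocal of the off-diagonal mass. A single cross term suffices. The cause is the convex hull rule: on one such family, subdividing the best rectangle of every size takes only polynomially many evaluations. Finally, we shift any function with Lipschitz gradient at random and add a random quadratic form of small constant norm. With high probability, the first $2^{\Omega(d)}$ evaluations then stay at distance $\Omega(\sqrt d)$ from a prescribed stationary point.

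## 1 Introduction

The DIRECT algorithm of Jones, Perttunen, and Stuckman [11] minimizes a function over a box, using neither derivatives nor a Lipschitz constant. Brise and Gärtner [6] bound the number of evaluations it needs to sample close to the minimizer. Their bound is exponential in the dimension, as it must be for arbitrary functions, and they ask for easily checked conditions under which convergence is much faster. Smoothness and strong convexity are the obvious candidates, since they make simple direct search polynomial in the dimension [12].

We show that these conditions do not suffice. For quadratics of bounded condition number we find the exact condition for polynomial cost at almost every minimizer: the Hessian must be diagonal (Theorems 4.1 and 5.4, the first with balance parameter zero). For sparse Hessians the failure is typical, and weak coupling only postpones it (Theorem 5.6). For example, consider

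$$f(x)=|x-a|^2+\tfrac2d\,(x_1-a_1)(x_2-a_2),\qquad a \text{ uniform in } [0,1]^d .$$

With probability $1-O(1/d)$, DIRECT needs $2^{\Omega(d)}$ evaluations to find $d^2$ digits of $a$. The *aggressive* variant, which omits the convex hull test and subdivides the best rectangle of every size, needs only polynomially many (Corollary 5.7). After a random shift and a small constant random perturbation, the exponential cost appears on every function with Lipschitz gradient, and already at constant relative accuracy (Theorem 5.8).

All lower bounds come from one fact (Lemma 5.1). In high dimension, the diagram from which DIRECT selects has a concave corner wherever one side length gives way to the next. A rectangle near such a corner can be selected while it is ahead of its competitors. Once a competitor has passed it, exponentially many subdivisions are needed before the hull reaches it again.

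## 2 Basics & DIRECT Algorithm

We minimize $f$ over $\Delta_d=[0,1]^d$, where $d\ge2$. DIRECT works in rounds and keeps a partition of $\Delta_d$ into rectangles, initially $\{\Delta_d\}$. The points evaluated so far are the centers $c_R$ of these rectangles, and we call $f(c_R)$ the *value* of $R$.

As in [6], a rectangle has *level* $\ell$ and *stage* $p\in\{0,\dots,d-1\}$ if it has $d-p$ long sides of length $3^{-\ell}$ and $p$ short sides of length $3^{-\ell-1}$. The pair $(\ell,p)$ is its *class*, and classes are ordered lexicographically. Rectangles of stage $0$ are *cubes*.

Let $R$ have level $\ell$, and put $h=3^{-\ell-1}$. The *gain* of direction $k$ at a point $x$ is

$$f(x)-\min\{f(x+he_k),\,f(x-he_k)\}.$$

To subdivide $R$, the algorithm evaluates $c_R\pm he_k$ for all long directions $k$. It sorts these directions by decreasing gain at $c_R$, breaking ties by index. It then *cuts* $R$ into thirds along the first direction, cuts the middle third along the second direction, and so on. The children of $R$ are the outer thirds and the final *middle child*, a cube of level $\ell+1$ with center $c_R$. The two outer thirds of the first cut are the *first children*. The better of them is the *greedy child*, and passing to it is a *greedy step*.

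This procedure depends on $f$ alone. The rectangles therefore form a fixed tree, which contains all $3^{d\ell}$ cubes of every level $\ell$. The algorithm only decides when to subdivide which rectangle. For this it uses the *size*

$$r(R)=\tfrac12\operatorname{diam}(R)=\tfrac12\,3^{-\ell}\sqrt{d-8p/9}.$$

**Definition 2.1** ([11]). *A rectangle $R$ of the current partition is* potentially optimal *if there is a $K>0$ such that*

*(i) $f(c_R)-Kr(R)\le f(c_X)-Kr(X)$ for all $X$ in the partition, and*

*(ii) $f(c_R)-Kr(R)\le f_{\rm best}-\varepsilon|f_{\rm best}|$.*

*Here $f_{\rm best}$ is the best value found so far, and $\varepsilon\ge0$ is the balance parameter.*

Each round subdivides all potentially optimal rectangles. Condition (i) places them on the lower convex hull of the points $(r(X),f(c_X))$. Our lower bounds use only (i). They hold for every $\varepsilon$ and for every rule that selects just some of these rectangles. They also hold for the locally biased variant [9], in which $r(R)$ is half the longest side.

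Suppose $R$ is selected with constant $K$. Call a rectangle $X$ of the tree *low* if $f(c_X)-Kr(X)<f(c_R)-Kr(R)$. We say that $X$ *dominates* $R$ if $r(X)\ge r(R)$ and $f(c_X)<f(c_R)$. Condition (i) gives the following at once.

**Observation 2.2.** *Every low rectangle that was created before the round in which $R$ is selected was also subdivided before that round. In particular, this holds for rectangles that dominate $R$.*

Next we fix our measure of progress. Let $a\in\Delta_d$ be a point that lies on the boundary of no cube, which excludes a null set. Let $Q_\ell$ be the cube of level $\ell$ containing $a$, and define

$$N_L:=\text{the number of evaluations until a point of } Q_L \text{ is evaluated}.$$

This is the cost of finding $L$ ternary digits of $a$. Every point of $Q_L$ is within $3^{-L}\sqrt d$ of $a$. Conversely, for uniform $a$, all points within $3^{-L}/d^2$ of $a$ lie in $Q_L$ with probability at least $1-2/d$.

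Put $w^{(\ell)}=3^{\ell+1}(a-c_{Q_\ell})\in(-\frac32,\frac32)^d$. The nearest integer vector $\sigma^{(\ell)}\in\{-1,0,1\}^d$ holds the *digits* of level $\ell$. We have

$$c_{Q_{\ell+1}}=c_{Q_\ell}+3^{-\ell-1}\sigma^{(\ell)},\qquad w^{(\ell+1)}=3(w^{(\ell)}-\sigma^{(\ell)}).$$

For uniform $a$, each $w^{(\ell)}$ is uniform, and all digits are independent and uniform. We drop the superscript when the level is clear.

The rectangles that contain $a$ form its *chain*. The chain can be followed from $Q_\ell$ to $Q_{\ell+1}$ cut by cut: cut the long direction $k$ of largest gain at the current center, and keep the third indicated by $\sigma_k$. The thirds kept after cuts with $\sigma_k\ne0$ are members of the chain.

Most of our results concern the functions

$$f_{A,a}(x)=(x-a)^TA(x-a)$$

with $A$ symmetric positive definite. Write $\rho_k=\sum_{j\ne k}|A_{kj}|$, and call $\Lambda=\sum_k\rho_k$ the *off-diagonal mass*. At the point $c_{Q_\ell}+hz$, where $h=3^{-\ell-1}$, the value and the gain of direction $k$ are

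$$h^2(w-z)^TA(w-z)\qquad\text{and}\qquad h^2\big(2|(A(w-z))_k|-A_{kk}\big).\tag{1}$$

On the chain we have $z_j\in\{0,\sigma_j\}$, so $|w_j-z_j|\le\frac32$. Hence every long direction $k$ satisfies

$$\big|\,\text{gain}/h^2-A_{kk}(2|w_k|-1)\big|\le3\rho_k\quad\text{on the chain}.\tag{2}$$

Scaling $f$ does not affect the algorithm. So we represent the matrices of condition number at most $\kappa$ within the class $\mathcal A_\kappa$ of symmetric matrices with trace $d$ and eigenvalues in $[1/\kappa,\kappa]$.

## 3 Related Work

The original paper [11] proves that the samples become dense, and Finkel and Kelley [8] prove subsequential convergence to stationary points. The rate of Brise and Gärtner [6] rests on two observations, which we reuse. First, round $j$ sees at most $dj$ classes. If at most one rectangle per class is subdivided in each round, as is the case without ties, then

$$k\text{ rounds cost at most }1+d^2k(k+1)\le3d^2k^2\text{ evaluations}.\tag{3}$$

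Second, each round subdivides a largest rectangle, and fewer than $3^{dL}$ rectangles have level below $L$. Without ties this gives $N_L\le3d^2\,9^{dL}$ for every $f$.

Munos [14], Al-Dujaili, Suresh, and Sundararajan [1], and Bartlett, Gabillon, and Valko [5] analyze related tree searches in terms of the number of near-optimal cells. Bachoc, Cesari, and Gerchinovitz [3] characterize the cost of certified optimization. These bounds describe the dependence on the accuracy. They do not decide whether DIRECT is polynomial in $d$ on an easy function.

It is well documented that DIRECT deteriorates as $d$ grows; see Jones and Martins [10] and Tao et al. [17]. We know of no earlier superpolynomial lower bound for it on well-conditioned convex functions. Anikin et al. [2] show that cross terms can make a greedy box-splitting method discard the minimizer. That method keeps a single box. DIRECT keeps all boxes, so the difficulty is to show that it takes exponentially long to return to the right one.

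The aggressive variant is due to Baker et al. [4], who designed it for parallel machines. Stripinis and Paulavičius [16] compare it experimentally with other selection rules. The perturbation model of Theorem 5.8 is in the spirit of the smoothed analysis of Spielman and Teng [15].

We use two standard facts from probability. If $\Phi$ is $\lambda$-Lipschitz and $w$ is uniform in $(-\frac32,\frac32)^d$, then

$$\Pr\big[|\Phi(w)-\mathbb E\Phi(w)|\ge t\big]\le2e^{-t^2/(C\lambda^2)}\tag{4}$$

for an absolute constant $C$ [13]. A $d\times d$ matrix with independent $N(0,1/d)$ entries has operator norm at most $3$ with probability at least $1-e^{-d/2}$ [7].

## 4 Convergence Results

We begin with a case in which DIRECT never makes a wrong choice.

**Theorem 4.1.** *Let $f(x)=\sum_k\phi_k(|x_k-a_k|)$ with strictly increasing $\phi_k$, and assume that distinct centers have distinct values. Then DIRECT with $\varepsilon=0$ satisfies $N_L\le2d^3L^2+1$. In particular, this holds for $f_{A,a}$ with $A$ diagonal and almost every $a$.*

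*Proof.* For $0\le p\le d$, let $G(\ell,p)$ be the set of centers of cubes of level $\ell+1$ that differ in at most $p$ coordinates from the center of the enclosing cube of level $\ell$. These sets grow with $(\ell,p)$, and $G(\ell,d)=G(\ell+1,0)$. Subdividing a rectangle of class $(\ell,p)$ evaluates only points of $G(\ell,p+1)$.

On the chain, the gain of a long direction $k$ is constant within a level, and it is positive exactly if $\sigma_k\ne0$. Let $s$ be the number of such directions. Since $f$ is separable, its minimum over $G(\ell,p)$ is reached from $c_{Q_\ell}$ by moving in the $\min\{p,s\}$ directions of largest gain.

We claim that the following holds before every round. The rectangle $R$ of the partition that contains $a$ arises from some $Q_\ell$ by $p\le s$ greedy steps, and all evaluated points lie in $G(\ell,p)$.

This is true initially. If it is true before some round, then $R$ has the best value. So $R$ is potentially optimal for small $K$, and it dominates all rectangles of later classes. The round therefore evaluates only points of $G(\ell,p+1)$. If $p<s$, the greedy child of $R$ contains $a$. If $p=s$, the middle child is $Q_{\ell+1}$. The claim persists in both cases.

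Thus $Q_L$ is created within $dL$ rounds. Each of them subdivides at most $dL$ rectangles, at no more than $2d$ evaluations apiece. Finally, the difference of $f_{A,a}$ at two distinct points is a nonconstant affine function of $a$, so almost every $a$ produces no ties. □

The aggressive variant subdivides, in every round, one rectangle of smallest value from each class. It tolerates weak coupling. As in the analysis of Munos [14], we bound the time for which each member of the chain has to wait.

**Theorem 4.2.** *Let $A$ have unit diagonal and $\rho_k\le\frac12$ for all $k$. Let $a$ be uniform, $L\ge1$, and $0<\delta<1$. With probability at least $1-\delta$, the aggressive variant on $f_{A,a}$ satisfies*

$$N_L\le27\,\delta^{-2}d^8L^2\,e^{44\sqrt{\Lambda d+1}}.$$

*Proof.* Suppose the chain has a member $R$ of class $(\ell,p)$. Let $n$ be the number of rectangles $X$ of this class in the tree with $f(c_X)\le f(c_R)$, and put $n=0$ if there is no such member. Then $R$ stays in the partition for at most $n$ rounds. We bound $\mathbb En$.

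Put $h=3^{-\ell-1}$ and $\gamma_k=2|w_k|-1$, and let $I$ be the set of short directions of $R$. When $k\in I$ was cut, every $j\notin I$ was long and had no larger gain. So (2) gives $\gamma_k+3\rho_k\ge\gamma_j-3\rho_j$. Let $\lambda\in[0,2]$ be the maximum of $0$ and the numbers $\gamma_j-3\rho_j$ with $j\notin I$. Writing $t^+=\max\{t,0\}$, we get

$$\lambda-\gamma_k^+\le3\rho_k\quad(k\in I),\qquad \gamma_j-\lambda\le3\rho_j\quad(j\notin I).$$

For integers $t$, define $\psi_k(t)=(t-w_k)^2$ if $3$ divides $t$, and $\psi_k(t)=(t-w_k)^2+\lambda$ otherwise. The minimum is $\psi_k^*=w_k^2-(\gamma_k-\lambda)^+\le\frac94$, and it is attained in $\{-1,0,1\}$.

We use that $|u^TAu-|u|^2|\le\sum_k\rho_ku_k^2$ for all $u$. For the center of $R$, this and the choice of $\lambda$ give

$$\frac{f(c_R)}{h^2}+\lambda p\le\sum_{k\in I}(w_k^2-\gamma_k^++\lambda)+\sum_{j\notin I}w_j^2+\tfrac94\Lambda\le\sum_k\psi_k^*+\tfrac{21}4\Lambda .$$

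The center of $X$ is $c_{Q_\ell}+hz$ for an integer vector $z$ with at most $p$ entries not divisible by $3$. Hence

$$\frac{f(c_X)}{h^2}+\lambda p\ge\sum_k(1-\rho_k)\psi_k(z_k)\ge\sum_k\psi_k^*-\tfrac94\Lambda+\tfrac12\sum_k(\psi_k(z_k)-\psi_k^*).$$

It follows that $\sum_k(\psi_k(z_k)-\psi_k^*)\le15\Lambda$. Rounding $\lambda$ to one of at most $3d^2$ multiples of $d^{-2}$ changes this sum by at most $1/d$. Different rectangles of a class have different centers. So for every $\theta\ge1$,

$$n\le e^{\theta(15\Lambda+1/d)}\sum_\lambda\prod_k\sum_{t\in\mathbb Z}e^{-\theta(\psi_k(t)-\psi_k^*)},$$

where the outer sum is over these multiples.

Fix $\lambda$ and $k$, and consider the inner sum. The minimizing $t$ contributes $1$. For $t\ne t'$, the difference $\psi_k(t)-\psi_k(t')$ is affine in $w_k$ with slope at least $2$ in absolute value, so

$$\mathbb E\,e^{-\theta|\psi_k(t)-\psi_k(t')|}\le\frac1{3\theta}.$$

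There are $18$ such pairs with $|t|\le3$ and $|t'|\le1$. For $|t|\ge4$ we have $\psi_k(t)-\psi_k^*\ge|t|$, and these terms add up to at most $1/\theta$. The inner sum thus has expectation at most $1+7/\theta$.

The factors of the product are independent. With $\theta=d/\sqrt{\Lambda d+1}\ge1$ we obtain $\mathbb En\le3d^2e^{22\sqrt{\Lambda d+1}}$. Summing over the $dL$ classes of level below $L$ bounds the expected number of rounds. Markov's inequality and (3) finish the proof. □

## 5 Lower Bounds

In this section, $c$ and $C$ denote positive constants that depend only on the parameters fixed in each statement. We assume that $d$ exceeds a bound depending on the same parameters.

The first lemma says that a rectangle $R$ which has been overtaken by a rectangle $P$ must wait exponentially long.

**Lemma 5.1.** *Fix $\beta,\gamma>0$ and $0<\delta\le1/200$, and put $m=\lfloor\delta d\rfloor$. Let $Q$ be a cube of level $\ell$, let $h=3^{-\ell-2}$, and assume $|\nabla f|\le\beta h\sqrt d$ on $Q$. Let $P,R\subseteq Q$ be rectangles of level $\ell+1$ such that*

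*(a) $f(c_P)<f(c_R)$, and the stage of $P$ is at most $m$ and at most the stage of $R$;*

*(b) each of the first $m$ greedy steps from $P$ decreases the value by at least $\gamma h^2$;*

*(c) $f(c_Q)-f(c_R)\le3.9\,\gamma h^2d$.*

*If $P$ is created before the round in which $R$ is subdivided, then at least $2^{cd}$ evaluations precede that round.*

*Proof.* Divide $f$ by $h^2$, and scale sizes so that a cube of level $\ell+1$ has size $d$. A rectangle of this level and stage $p$ then has size $d\sqrt{1-8p/(9d)}$, or size $d$ in the locally biased variant. Up to stage $3m$, each stage lowers the size by at most $0.45$. Sizes in level $\ell$ are three times as large.

Let $k=\lfloor c_1d\rfloor\le m$, where $c_1$ is a small constant. For a rectangle $Y$, let $B(Y)$ consist of the rectangles reached from $Y$ by passing at most $k$ times to a first child. This is a binary tree with at least $2^{c_1d}$ members. If $Y$ has been created and all members are low, then Observation 2.2 shows inductively that all of them have been subdivided. It is therefore enough to find such a $Y$.

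For both choices of $Y$ below, the centers in $B(Y)$ are within $3h\sqrt k$ of $c_Y$. So their scaled values differ from that of $Y$ by at most $3\beta\sqrt{c_1}\,d$. Let $K$ be the constant with which $R$ is selected.

Suppose $K\ge2\gamma$. We take $Y=Q$, which is an ancestor of $R$ and has been created. Every $X\in B(Q)$ satisfies $r(X)-r(R)\ge3(d-0.45k)-d\ge1.98d$. For small $c_1$, condition (c) gives

$$f(c_X)-f(c_R)\le3.9\gamma d+3\beta\sqrt{c_1}\,d<3.96\gamma d\le K\,(r(X)-r(R)).$$

So $X$ is low.

Suppose $K<2\gamma$. Let $P=P_0,P_1,\dots,P_m$ be obtained by greedy steps. By (a) and (b),

$$f(c_{P_t})-f(c_R)<-\gamma t,\qquad K\,(r(R)-r(P_t))\le0.9\gamma t .$$

Hence every $P_t$ is low, and $P_m$ has been created by Observation 2.2. We take $Y=P_m$. For $X\in B(P_m)$,

$$f(c_X)-f(c_R)+K\,(r(R)-r(X))<-\gamma m+3\beta\sqrt{c_1}\,d+0.9\gamma(m+k).$$

The right-hand side is negative for small $c_1$, so $X$ is low. □

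For quadratics, conditions (b) and (c) hold for almost all positions of the minimizer. We make this precise next.

**Definition 5.2.** *Let $f=f_{A,a}$ with $A\in\mathcal A_\kappa$. Put $\alpha=1/(24000\kappa)$ and $h=3^{-\ell-2}$. Level $\ell$ is* regular *if*

*(R1) $f(c_{Q_\ell})-f(c_{Q_{\ell+1}})\le7h^2d$;*

*(R2) at least $\alpha d$ directions have gain at least $1.85h^2$ when $Q_{\ell+1}$ is subdivided;*

*(R3) $\sigma^{(\ell+1)}\ne0$.*

*A* rival *of $Q_{\ell+1}$ is a cube of level $\ell+1$ inside $Q_\ell$ that shares a facet with $Q_{\ell+1}$ and has a smaller value.*

**Lemma 5.3.** *Fix $\kappa$, and let $f=f_{A,a}$ with $A\in\mathcal A_\kappa$.*

*(a) If level $\ell$ is regular and the center of a rival is evaluated before the round in which $Q_{\ell+1}$ is subdivided, then $N_{\ell+2}\ge2^{cd}$.*

*(b) For uniform $a$, level $\ell$ is regular with probability at least $1-e^{-cd}$. This remains true if at most $\sqrt d$ coordinates of $a$ are fixed arbitrarily.*

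*Proof.* Write $w=w^{(\ell)}$ and $w'=w^{(\ell+1)}$.

(a) Until $Q_{\ell+1}$ is subdivided, the only point of it that can have been evaluated is its center. By (R3), this center is not in $Q_{\ell+2}$. So it suffices to bound the number of evaluations before the round in which $Q_{\ell+1}$ is subdivided.

Let $P$ be the rival. At the start of that round, $c_P$ is the center of a rectangle of the partition. This rectangle cannot have level at most $\ell$, since it would dominate $Q_{\ell+1}$. Hence $P$ has been created.

We apply Lemma 5.1 with $Q=Q_\ell$, $R=Q_{\ell+1}$, $\beta=18\kappa$, and $\gamma=1.8$. Condition (a) holds for every rival, and (c) follows from (R1). For (b), note that during the first $m$ greedy steps from $P$ the center is $c_{Q_{\ell+1}}+hz$ with $|z|\le3+\sqrt m$. At most $1600\kappa^2(3+\sqrt m)^2$ entries of $Az$ exceed $1/40$ in absolute value, and at most $m$ directions are short. If $\delta$ is small enough, one of the $\alpha d$ directions in (R2) is of neither kind. By (1), its gain is at least $1.8h^2$.

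(b) We have $f(c_{Q_\ell})/h^2=9w^TAw$. This function of $w$ is $O(\sqrt d)$-Lipschitz and has mean $6.75d$.

Let $\chi$ be $0$ below $1.85$, equal to $1$ above $1.88$, and linear in between. The function

$$\Phi(w')=\sum_k\chi\big(2|(Aw')_k|-A_{kk}\big)$$

is $O(\sqrt d)$-Lipschitz, and it is a lower bound for the number of directions in (R2). Since $A$ has trace $d$, at least $d/(100\kappa)$ indices have $A_{kk}\ge0.99$. For such an index, with probability at least $1/120$ we have both $w'_k\ge1.45$ and $\sum_{j\ne k}A_{kj}w'_j\ge0$. In that case the argument of $\chi$ is at least $1.9A_{kk}>1.88$. Hence $\mathbb E\Phi\ge2\alpha d$.

By (4) and Chernoff's bound, the following hold with probability $1-e^{-cd}$: we have $9w^TAw\le6.9d$ and $\Phi(w')\ge1.5\alpha d$, and at least half the entries of $\sigma^{(\ell+1)}$ are nonzero. Overwriting $\sqrt d$ coordinates changes the two functions by $O(d^{3/4})$, so (R1)–(R3) still hold afterwards. □

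We can now show that Theorem 4.1 extends to no other well-conditioned quadratic.

**Theorem 5.4.** *Fix $\kappa$. There is a $\rho_0>0$ such that the following holds for $f_{A,a}$, for every non-diagonal $A\in\mathcal A_\kappa$.*

*(a) We have $N_2\ge2^{cd}$ for all $a$ in a set of positive measure.*

*(b) If $\rho_k\le\rho_0$ for all $k$ and $a$ is uniform, then $\mathbb EN_2\ge2^{cd}\max_{i\ne j}|A_{ij}|$.*

*Proof.* Both parts use level $0$, so let $w=w^{(0)}$ and $\sigma=\sigma^{(0)}$.

(a) Let $s$ maximize $s^TAs$ over $\{-1,1\}^d$. Flipping one sign cannot increase the form, so $s_k(As)_k\ge A_{kk}$ for all $k$. The form is not constant on $\{-1,1\}^d$, and its mean is the trace. Hence the inequality is strict for some index $i$.

Let $w\in(-\frac12,\frac12)^d$ be sufficiently close to $s/2$. Then $Q_1$ is the middle child of $\Delta_d$. By (1), direction $i$ has positive gain in the first round, so this round evaluates the center of a rival.

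Condition (R1) holds because $c_{Q_0}=c_{Q_1}$. Since $w^{(1)}=3w$ is close to $3s/2$, condition (R3) holds as well. For the same reason, all indices with $A_{kk}\ge0.99$ qualify for (R2). Now apply Lemma 5.3(a).

(b) Let $\mu=|A_{ij}|$ be the largest off-diagonal entry in absolute value, and put $y=w-\sigma$. Consider the event

$$\tfrac12-\tfrac{\mu}{4\kappa}<w_i<\tfrac12,\qquad A_{ij}y_j\ge\tfrac\mu4,\qquad \sum_{k\ne i,j}A_{ik}y_k\ge0,\qquad |y_k|\le\tfrac12-3\kappa\rho_0\ \ (k\ne i).$$

For small $\rho_0$, independence and symmetry show that its probability is at least $\mu(1-6\kappa\rho_0)^d/(192\kappa)$.

On this event, (2) shows that the gain of $i$ on the chain is below $3\rho_0h^2$, where $h=\frac13$. Every long direction with a nonzero digit has gain at least $3\rho_0h^2$. So $i$ is cut after all these directions, and the chain contains a rectangle with center $c_{Q_1}$ in which $i$ is long. There, the gain of $i$ is at least $h^2(2A_{ii}w_i+\mu/2-A_{ii})>0$. The subdivision that creates $Q_1$ thus evaluates the center of a rival.

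Let $c_1$ be the constant of Lemma 5.3. For small $\rho_0$ we obtain

$$\Pr[N_2\ge2^{c_1d}]\ge\mu\,2^{-c_1d/4}-e^{-c_1d}.$$

This gives $\mathbb EN_2\ge\mu\,2^{c_1d/2}$ if $\mu\ge2^{-c_1d/2}$. For smaller $\mu$, that inequality is trivial. □

For sparse matrices we can show that almost all minimizers are bad. Here a rival need not be evaluated by a member of the chain. We instead follow a second chain that runs parallel to the first.

Fix an index $i$ with $\rho_i>0$. Let $U$ be the set of $k\ne i$ with $A_{ki}\ne0$. Let $U'$ be the set of $j\notin U\cup\{i\}$ with $A_{kj}\neq0$ for some $k\in U$. Put $b=A(w^{(\ell)}-e_i/2)$. We say that level $\ell$ has a *trap* at $i$ if

$$\sigma_i=1,\qquad \sigma_k=0\ \ (k\in U\cup U'),\qquad b_i<0,\qquad A_{ki}b_k<0\ \ (k\in U).$$

**Lemma 5.5.** *If level $\ell$ has a trap, then the center of a rival is evaluated before the round in which $Q_{\ell+1}$ is subdivided.*

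*Proof.* We use the coordinates $z$ of (1). Let $z_i=1$ and $z_k\in\{0,\sigma_k\}$ for all $k$. Then $z$ vanishes on $U\cup U'$. For $k\in U\cup\{i\}$ it follows that

$$(A(w-z))_k=b_k-\tfrac12A_{ki},\qquad (A(w-z+e_i))_k=b_k+\tfrac12A_{ki}.$$

By (1), passing from $z$ to $z-e_i$ has three effects. It changes the value by $2b_ih^2<0$. It lowers the gain of every $k\in U$. It leaves the gain of every $k\notin U\cup\{i\}$ unchanged. In particular, the cube $P$ with center $\sigma-e_i$ is a rival.

Follow the two sequences of cuts that lead from $Q_\ell$ to $Q_{\ell+1}$ and to $P$. They coincide until direction $i$ is cut, during the subdivision of some rectangle $Y$. The first sequence then enters a child $X_0$ of $Y$. The second stays in the middle third, which has the same short sides as $X_0$.

Let $j_1,\dots,j_n$ be the remaining directions with nonzero digit, in the order in which the first sequence cuts them. Let $X_t$ be the rectangle it enters by cutting $j_t$.

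These directions are outside $U$, so they have the same gains at $z$ and at $z-e_i$. By induction on $t$, the second sequence cuts them in the same order, and it enters rectangles $X'_t$ whose centers are those of $X_t$ shifted by $-e_i$. No other direction has a larger gain at $z-e_i$ than at $z$. So any direction that the second sequence cuts before $j_t$ is also cut before $j_t$ by the first. Hence $X'_t$ is at least as large as $X_t$, and therefore dominates it.

Now $X'_1$ is a child of $Y$, so it is created before $X_1$. If $t<n$ and $X'_t$ is created before $X_t$, then by Observation 2.2 it is subdivided before $X_t$. So $X'_{t+1}$ is created before $X_{t+1}$. The point $c_P$ is the center of $X'_n$, or of $Y$ if $n=0$. It has thus been evaluated by the time $X_n$ is created, and $X_n$ is $Q_{\ell+1}$ or its parent. □

**Theorem 5.6.** *Fix $\kappa$ and $D$. Let $A\in\mathcal A_\kappa$ be non-diagonal with at most $D$ nonzero entries in each row, and let $a$ be uniform. Then for all $L\ge2$, DIRECT on $f_{A,a}$ satisfies*

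$$\Pr[N_L\ge2^{cd}]\ge1-\frac{C}{\Lambda L}-e^{-cd}.$$

*Proof.* We first construct traps. Fix $i$ with $\rho_i>0$, and let $q=(A_{ki})_{k\in U}$, so that $\rho_i/\sqrt D\le|q|\le\kappa$. Let $B$ be the principal submatrix of $A$ on $U$. Put

$$g=\frac q{|q|}+\frac{\operatorname{sign}(q)}{2\kappa^2\sqrt D},\qquad \bar w_U=-\frac{B^{-1}g}{4\kappa},\qquad \bar w_{U'}=0,\qquad \bar w_i=\frac12 .$$

The entries of $\bar w_U$ are at most $\frac38$ in absolute value. At $w=\bar w$ we have $b_k=-g_k/(4\kappa)$ for $k\in U$. This has the sign opposite to $A_{ki}$ and absolute value at least $1/(8\kappa^3\sqrt D)$. Moreover,

$$b_i=-\frac{q^TB^{-1}g}{4\kappa}\le-\frac1{4\kappa}\Big(\frac{|q|}{\kappa}-\frac{|q|}{2\kappa}\Big)=-\frac{|q|}{8\kappa^2}.$$

Now let $|w_k-\bar w_k|\le\zeta$ on $U\cup U'$, and let $0<w_i-\frac12\le\zeta|q|$. This changes $b_i$ by at most $\zeta|q|(\sqrt D+\kappa)$, and each $b_k$ with $k\in U$ by at most $\zeta\kappa(\sqrt D+\kappa)$. For a small constant $\zeta$, all such $w$ are traps.

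We force these conditions by prescribing digits, starting at level $\ell$. For each coordinate in $U\cup U'$, a constant number $n_0$ of digits suffices. For coordinate $i$ we prescribe the $n_i$ digits $1,-1,\dots,-1$, which means $0<w_i-\frac12<3^{1-n_i}$. Here $n_i\ge n_0$ is the least integer with $3^{1-n_i}\le\zeta|q|$. Call this event $E_{i,\ell}$. It involves at most $D^2$ coordinates and has probability at least $c\rho_i$.

The pattern $1,-1,\dots,-1$ cannot overlap itself. So for $\ell\ne\ell'$, the events $E_{i,\ell}$ and $E_{i,\ell'}$ are disjoint if $|\ell-\ell'|<n_i$, and independent otherwise.

Consider the graph whose edges are the nonzero off-diagonal entries of $A$. Color it with $D^4$ colors so that vertices within distance $4$ get different colors. Some color class $J$ satisfies $\sum_{i\in J}\rho_i\ge\Lambda/D^4$. Events for different $i\in J$ involve disjoint sets of coordinates and are independent.

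Let $S$ count the events $E_{i,\ell}$ that occur, for $i\in J$ with $\rho_i>0$ and $0\le\ell\le L-2$. Then $\mathbb ES\ge c\Lambda L$. No two of the events are positively correlated, so $\operatorname{Var}S\le\mathbb ES$. Chebyshev's inequality gives

$$\Pr[S\le\tfrac12\mathbb ES]\le4/\mathbb ES .$$

Let $S'$ count those among the occurring events whose level is not regular. Lemma 5.3(b) gives $\mathbb ES'\le e^{-cd}\,\mathbb ES$, so $\Pr[S'\ge\frac12\mathbb ES]\le2e^{-cd}$.

If $S>S'$, some regular level $\ell\le L-2$ has a trap. Lemmas 5.5 and 5.3(a) then yield $N_L\ge N_{\ell+2}\ge2^{cd}$. □

Take $\kappa=D=2$ and $\Lambda=2\eta$ in Theorems 5.6 and 4.2. This separates the two selection rules.

**Corollary 5.7.** *Let $f(x)=|x-a|^2+2\eta(x_1-a_1)(x_2-a_2)$ with $a$ uniform.*

*(a) Let $\eta=1/d$ and $L=d^2$. With probability $1-O(1/d)$, DIRECT has $N_L=2^{\Omega(d)}$, while the aggressive variant has $N_L=d^{O(1)}$.*

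*(b) Let $\eta=1/2$ and $L=\lceil\log_2 d\rceil$. With probability $1-O(1/\log d)$, DIRECT has $N_L=2^{\Omega(d)}$, while the aggressive variant has $N_L=2^{O(\sqrt d)}$.*

Our last theorem leaves the class of quadratics. This time the wrong choice occurs during the first greedy steps of a level.

**Theorem 5.8.** *Fix $\kappa,\eta>0$. Let $F:\mathbb R^d\to\mathbb R$ be any function with $\kappa$-Lipschitz gradient and $\nabla F(0)=0$. Let $a$ be uniform in $\Delta_d$, let $W$ be an independent matrix with independent $N(0,1/d)$ entries, and put*

$$f(x)=F(x-a)+\eta\,(x-a)^TW(x-a).$$

*With probability at least $1-e^{-cd}$, none of the first $2^{cd}$ points evaluated by DIRECT is within distance $c\sqrt d$ of $a$.*

*Proof.* Put $h=1/9$ and $\bar\kappa=\kappa+6\eta$. Almost surely, distinct centers have distinct values. We discard the event $\|W\|>3$ once and for all. Outside it, $\nabla f$ is $\bar\kappa$-Lipschitz, and $|\nabla f|\le\bar\kappa\sqrt d$ on $\Delta_d$. In level $1$, the gain of direction $k$ at $x$ is then at least

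$$h|\partial_kf(x)|-\bar\kappa h^2/2.\tag{5}$$

With probability $1-e^{-cd}$, the point $a$ has two properties. It is at distance at least $\sqrt d/11$ from all centers of cubes of level $1$, since the mean squared distance to the nearest one is $d/108$. Also, $\sigma^{(1)}$ has at least $0.3d$ zero and at least $0.3d$ nonzero entries. Fix such an $a$.

Let $T$ be a cube of level $2$, contained in the cube $Q$ of level $1$. Call $T$ *admissible* if $c_T-c_Q$ has at least $d/4$ zero and at least $d/4$ nonzero entries. We show that there is a constant $c_1>0$ with the following property: for each admissible $T$, the probability that $\|W\|\le3$ and one of the first $2^{c_1d}$ evaluations lies in $T$ is at most $e^{-c_1d}$.

*Large partial derivatives.* Let $Z$ be the set of zero entries of $c_T-c_Q$. Put

$$V=\{x: x_k=(c_Q)_k\text{ for all }k\in Z\},\qquad u=\frac{c_Q-a}{|c_Q-a|}.$$

Choose $\lfloor d/8\rfloor$ disjoint pairs in $Z$. For the $j$-th pair, choose a unit vector $q_j\perp u$ supported on it. Then

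$$W=W'+d^{-1/2}\sum_j\xi_j\,q_ju^T,$$

where the $\xi_j=\sqrt d\,q_j^TWu$ are independent standard normal variables, independent of $W'$.

Let $f'$ be defined like $f$, with $W'$ in place of $W$. For $x\in V$ we have $q_j\cdot(x-a)=0$, and therefore

$$f(x)=f'(x),\qquad q_j\cdot\nabla f(x)=q_j\cdot\nabla f'(x)+\eta\,\xi_j\,\frac{u\cdot(x-a)}{\sqrt d}.$$

Suppose that $x\in V$ is determined by $W'$ and that $|x-c_Q|\le h\sqrt{d/200}$. Then $u\cdot(x-a)\ge\sqrt d/13$. Given $W'$, the events $|q_j\cdot\nabla f(x)|\ge\sqrt2M$ are independent, and each has probability at least $\pi(M):=\Pr[\xi_1\ge19M/\eta]$. By Chernoff's bound, for every constant $M$ the following holds with probability $1-e^{-\Omega(d)}$:

$$\text{at least }\pi(M)\,d/20\text{ indices }k\in Z\text{ satisfy }|\partial_kf(x)|\ge M.\tag{6}$$

*The greedy steps are steep.* Apply (6) with $x=c_Q$ and $M=11\bar\kappa$. Put $\delta=\min\{\pi(11\bar\kappa)/80,\,1/200\}$ and $m=\lfloor\delta d\rfloor$. Let $Q=P_0,P_1,P_2,\dots$ be obtained by greedy steps.

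For $t\le2m$, the center of $P_t$ is within $h\sqrt{2m}$ of $c_Q$. So at most $m$ partial derivatives there differ from those at $c_Q$ by more than $\bar\kappa$, and at most $2m$ directions are short. Hence some long direction has $|\partial_kf|\ge10\bar\kappa$. By (5), each of the first $2m$ greedy steps gains at least $\bar\kappa$.

*The greedy steps leave $T$.* Define a walk by $x_0=c_Q$, and let $x_{t+1}$ be the best of the points $x_t\pm he_k$ over all directions $k\notin Z$ that have not been used yet. The walk stays in $V$, so it is determined by $W'$. So is the index $t^*<m$ at which the decrease $f(x_t)-f(x_{t+1})$ is smallest. This decrease is at most

$$\frac{f(x_0)-f(x_m)}m\le\bar\kappa h\sqrt{d/m}\le\bar\kappa h\sqrt{2/\delta}.$$

Apply (6) with $x=x_{t^*}$ and $M=\bar\kappa(\sqrt{2/\delta}+1)$. By (5), some direction in $Z$ has a larger gain at $x_{t^*}$.

If all of $P_0,\dots,P_m$ contained $T$, they would move only in directions outside $Z$, and their centers would be $x_0,\dots,x_m$. The step from $P_{t^*}$ would then not be greedy. Hence there is a $t\le m$ such that $P_{t-1}$ contains $T$ and $P_t$ does not.

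Let $R$ be the child of $P_{t-1}$ that contains $T$. The point $c_T$ differs from $c_Q$ in more than $m$ coordinates. So $R$ is an outer child of level $1$, and neither $R$ nor any of its ancestors has its center in $T$. Consequently, no point of $T$ is evaluated before $R$ is subdivided.

The sibling $P_t$ is created together with $R$. It has a smaller value, and its stage is no larger. Also, $f(c_{\Delta_d})-f(c_R)\le\bar\kappa d$. Lemma 5.1 therefore applies to the cube $\Delta_d$ and the rectangles $P_t$ and $R$, with $\beta=9\bar\kappa$ and $\gamma=81\bar\kappa$. This proves the property claimed above.

*All nearby cubes.* Let $\theta>0$ be a small constant. With probability $1-e^{-\Omega(d)}$, at most $19\theta d$ coordinates of $a$ are within $\theta$ of a multiple of $1/9$. If $|x-a|\le\theta^{3/2}\sqrt d$, then at most $\theta d$ coordinates of $x$ differ from those of $a$ by more than $\theta$. So $x$ lies in a cube of level $2$ that differs from $Q_2$ in at most $20\theta d$ coordinates.

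For small $\theta$, all these cubes are admissible, and their number is at most

$$\binom d{\lfloor20\theta d\rfloor}9^{20\theta d}\le e^{c_1d/2}.$$

A union bound completes the proof. □

*Remark 5.1.* Suppose that $F(v)\ge F(0)+|v|^2$ and $\eta\le1/6$. When $\|W\|\le3$, we get $f(x)-f(a)\ge|x-a|^2/2$, so $a$ is the global minimizer. The error of the very first evaluation is at most $\bar\kappa d/8$. Theorem 5.8 then says that, with high probability, $2^{cd}$ evaluations reduce the error in function value by at most a constant factor.

*Remark 5.2.* Without ties, the bound $N_L\le3d^2\,9^{dL}$ from Section 3 shows that the original algorithm reaches any constant number of digits with $2^{O(d)}$ evaluations. Theorems 5.4(a) and 5.8 are thus tight up to the constant in the exponent.

## 6 Conclusion

The exponential dependence on the dimension in the bound of Brise and Gärtner is attained on well-conditioned convex quadratics, and it is typical for randomly shifted and perturbed smooth functions. Among well-conditioned quadratics, the condition for polynomial cost at almost every minimizer is that the Hessian be diagonal. The convex hull test saves evaluations in each round, but it can keep the algorithm from correcting a single wrong cut for exponentially long.

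Our results are asymptotic. We have not optimized the constant $c$, and the proofs give very small values for it. For an arbitrary dense Hessian we have only shown that some minimizers are bad. We expect that Theorem 5.6 holds in some form without sparsity, but we have not proved this. Variants that cut only one side at a time, or that call a local solver, are not covered by our analysis.
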